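\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\m}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\tuple}[1]{\ensuremath{\langle #1\rangle}}
\newcommand{\dsans}{\ensuremath{\mathcal E(Q,D,\tau)}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\diag}{\widehat D_\tau}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Af}{\mathfrak A}
\newcommand{\PQ}{\mathcal P_Q}
\newcommand{\eoe}{\hfill\ensuremath{\triangleleft}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Exact supported answers to recursive and non-connected\\ continuous queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
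\maketitle

\begin{abstract}
A supported answer to a continuous query says which facts already seen in a data stream, together with which facts still to come, would make the query true.
The online algorithm of Cruz-Filipe, Gaspar and Nunes computes such answers for connected Temporal Datalog queries with a finite unfolding, and it may report hypotheses that are not minimal.

For finite object domains we give an online algorithm that applies to every query, with unrestricted recursion, temporal variables and negation.
Its time per step does not grow with the stream, and it enumerates exactly the supported answers, with linear delay.
If $N$ is the size of the query with objects grounded and numbers in unary, pre-processing and each step cost $2^{2^{O(N\log N)}}$.
We prove this optimal under the Exponential Time Hypothesis.
For infinite domains, the existence of a supported answer is undecidable.
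There we obtain an exact algorithm for each fixed negation-free query whose minimal supports mention boundedly many objects.
Its time per step and its overhead per answer are polynomial in the number of objects seen and in the logarithm of the elapsed time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A system that monitors a data stream often has reason to expect an event long before it can prove that the event occurs.
Cruz-Filipe, Gaspar and Nunes~\cite{CGN20,CGN24} made this precise for Temporal Datalog.
A \emph{supported answer} consists of an instance of the query, a minimal set of hypotheses about the future, and a minimal, non-empty set of evidence from the past, which together imply that instance.

Their main result is an algorithm in two stages.
The offline stage unfolds the query by SLD-resolution into a finite list of sets of premises.
The online stage matches these premises against arriving facts, in time polynomial in the list, the stored answers and the new facts.

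This result has three limitations.
First, the unfolding must terminate.
This is guaranteed for connected queries that are nonrecursive or have a delay and a window, but it fails for a rule as simple as $\m S(T)\to\m S(T+1)$.
Second, the query must be \emph{connected}: each rule has at most one temporal variable, which appears in the head if it appears in the body.
The extension to other queries is left open in~\cite[Section~5]{CGN24}.
Third, the output is not exactly the set of supported answers.
Hypotheses need not be minimal and, in the extension to temporally stratified negation, they may mention derived predicates.

\paragraph{Contribution}
We remove all three limitations when the object domain is finite, and we determine the cost of doing so.
Let $N$ be the size of the query after grounding its object variables, with numbers in unary.
\begin{itemize}
\item For \emph{every} query over a finite domain, including those with unstratified negation, pre-processing terminates in time $2^{2^{O(N\log N)}}$.
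Each online step is linear in the pre-processed query and the new facts, whatever the length of the history or the number of pending answers.
After each step, the possibly infinite set of supported answers can be listed exactly, without repetition and with linear delay (Theorems~\ref{thm:exact} and~\ref{thm:complexity}).
\item Under the Exponential Time Hypothesis, the exponent $N\log N$ is optimal, even for deciding whether a supported answer exists.
Two exponentials remain necessary for stratified programs (Theorem~\ref{thm:lower}).
\item Over an infinite domain that decision problem is undecidable (Proposition~\ref{prop:undec}).
We nevertheless obtain an exact algorithm, polynomial for each fixed query, for negation-free queries of finite \emph{width} (Theorem~\ref{thm:infinite}).
This class contains every negation-free query with a finite unfolding, connected or not, and also recursive queries without one.
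\end{itemize}
The main idea is to describe each cut of the timeline by sets of states of an automaton that searches for counterexamples.
Once these sets are known, the minimality of hypotheses and evidence can be checked one time point at a time.

\paragraph{Structure}
Section~\ref{sec:backgr} recalls the language and its answers.
Section~\ref{sec:automata} builds the automaton, and Section~\ref{sec:algorithm} derives the online algorithm from it.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:infinite} treats infinite domains.
Section~\ref{sec:rw} discusses earlier work and the origin of our tools, and Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:backgr}

\subsection{Continuous queries in Temporal Datalog}

We follow~\cite{CI88,CGN24,Ronca18}.
Every predicate has some object arguments followed by one temporal argument.
A time term is a natural number or an expression $T+k$, with $T$ a temporal variable and $k$ an integer.
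A \emph{program} is a finite set of rules $\ell_1\wedge\dots\wedge\ell_r\to\alpha$, where $\alpha$ is an atom and each $\ell_i$ is an atom or a negated atom.
In ground instances, object variables range over a non-empty \emph{domain} and temporal variables over $\mathbb N$.
Instances containing a negative timestamp are discarded.

A \emph{stream} $D$ has, for each $t\in\mathbb N$, a finite \emph{slice} $D|_t$ of extensional (EDB) facts with timestamp $t$.
Its \emph{history} $D_\tau$ is the union of the slices up to $\tau$.
We write $\Pi\cup D\models\alpha$ if $\alpha$ belongs to every stable model~\cite{GL88} of $\Pi\cup D$.
Without negation this is ordinary entailment.
A \emph{query} is a pair $Q=\tuple{P,\Pi}$, with $P$ an intensional atom.

Until Section~\ref{sec:infinite} the domain is finite.
A \emph{proposition} $p$ is a predicate whose object arguments have been filled with constants, so that facts have the form $p(t)$.
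Let $N$ be the total number of occurrences of predicates and terms in all instances of $P$ and of the rules obtained by grounding object variables, where a number $k$ counts $|k|+1$.
Propositions that do not occur in these instances cannot affect the query, and we ignore them.

\subsection{Supported answers}

A stream satisfies the literal $p(t)$ if it contains that fact, and satisfies $\neg p(t)$ otherwise.
A consistent set $K$ of ground EDB literals \emph{forces} $\alpha$ if $\alpha$ is a ground instance of $P$ and $\Pi\cup D'\models\alpha$ for every stream $D'$ satisfying $K$.
Forcing is preserved when literals are added to $K$.
We write $\diag$ for the set of ground EDB literals with timestamp at most $\tau$ that $D$ satisfies.

\begin{definition}[\cite{CGN24}]
\label{def:supported}
A \emph{supported answer} to $Q$ over $D_\tau$ is a triple $\tuple{\theta,H,E}$, where $\theta$ grounds the variables of $P$, $H$ is a finite consistent set of ground EDB literals with timestamps above $\tau$, and $E\subseteq\diag$, such that:
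\begin{itemize}
\item $H$ is inclusion-minimal such that $\diag\cup H$ forces $P\theta$;
\item $E$ is inclusion-minimal such that $E\cup H$ forces $P\theta$;
\item $E\neq\emptyset$.
\end{itemize}
The set of supported answers is $\dsans$.
\end{definition}

If $\Pi$ is negation-free, then $K$ forces an instance of $P$ exactly when $\Pi$ and the positive literals of $K$ entail it.
Minimal sets then contain no negative literals, and we recover the definition given in~\cite{CGN24} for that case.
For programs with negation we have made three conventions explicit: hypotheses are consistent, evidence concerns only the past, and the requirement that $H$ alone be insufficient refers to forcing.

\begin{lemma}
\label{lem:exists}
Let the domain be finite or $\Pi$ be negation-free.
An instance $\alpha$ of $P$ has a supported answer over $D_\tau$ iff there is a finite consistent set $H_0$ of literals with timestamps above $\tau$ such that $\diag\cup H_0$ forces $\alpha$ and $H_0$ does not.
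The hypotheses can be chosen inside $H_0$.
\end{lemma}
\begin{proof}
The hypotheses of a supported answer form such a set.
Conversely, shrink $H_0$ to a minimal $H$, and then choose a minimal $E$ inside the finite set $\diag$ (inside $D_\tau$, if $\Pi$ is negation-free).
As $H$ does not force $\alpha$, $E$ is not empty.
\end{proof}

\begin{example}
\label{ex:pump}
A pump is faulty if it stays hot until it stops, or if it is hot twice in a row and leaks at any moment of its life.
\begin{align*}
\m{Hot}(X,T)\wedge\m{Stop}(X,T+1)&\to\m{Fault}(X,T)\\
\m{Hot}(X,T)\wedge\m{Fault}(X,T+1)&\to\m{Fault}(X,T)\\
\m{Hot}(X,T)\wedge\m{Hot}(X,T+1)\wedge\m{Leak}(X,T')&\to\m{Fault}(X,T)
\end{align*}
This program has no finite unfolding and is not connected.
Consider $\m{Fault}(\m a,0)$ at time $0$, and omit the argument $\m a$.
If $D_0=\{\m{Hot}(0)\}$, this fact is evidence for infinitely many sets of hypotheses:
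\[\{\m{Hot}(1),\dots,\m{Hot}(j),\m{Stop}(j+1)\}\quad(j\geq0),\qquad\{\m{Hot}(1),\m{Leak}(t)\}\quad(t\geq1).\]
If $D_0$ also contains $\m{Leak}(0)$, the only minimal sets of hypotheses are $\{\m{Stop}(1)\}$ and $\{\m{Hot}(1)\}$.
So a fact outside the evidence of an answer can invalidate that answer.
\eoe
\end{example}

We measure time on a random access machine on which timestamps and pointers have unit cost.
An enumeration of a possibly infinite set must print every member exactly once, after finitely many steps.
It has \emph{linear delay} if the time between two consecutive outputs is at most an absolute constant times their total length.
The start and the end of the enumeration count as outputs of length one.

\section{Operational semantics via automata}
\label{sec:automata}

For each proposition $p$ arising from $P$ we introduce a \emph{mark} $?p$.
A \emph{letter} is a pair $(S,\mu)$, where $S$ is a set of EDB propositions and $\mu$ is a set of at most one mark.
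A stream $D$ and a fact $\alpha=p(t)$ determine an infinite word $w(D,\alpha)$.
Its letter at position $i$ records $D|_i$, and its only mark is $?p$, at position $t$.

\begin{lemma}
\label{lem:automaton}
One can construct in time $2^{O(N\log N)}$ a nondeterministic B\"uchi automaton $\mathcal B$ that accepts $w(D,\alpha)$ iff $\alpha$ is not an instance of $P$ or $\Pi\cup D\not\models\alpha$.
If $\Pi$ is negation-free, time $2^{O(N)}$ suffices.
\end{lemma}
\begin{proof}
An automaton with $O(N)$ states detects that the position of the mark is not a value of the time term of $P$.
We take its union with an automaton that looks for a stable model omitting $\alpha$, built as follows.

\emph{Removing negation.}
Ground the object variables.
Introduce \emph{input} propositions: $\bar p$ for each original proposition $p$, $p^\circ$ for each EDB proposition $p$, and $z$.
Replace each $\neg p(s)$ by $\bar p(s)$, and add the rules $p^\circ(T)\to p(T)$.
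By the definition of the reduct, $I$ is a stable model of $\Pi\cup D$ iff $I$ is the restriction, to the original propositions, of the least model of this positive program together with
\begin{equation}
\label{eq:input}
\{z(0)\}\cup\{p^\circ(t)\mid p(t)\in D\}\cup\{\bar p(t)\mid p(t)\notin I\}.
\end{equation}

\emph{Making rules local.}
Replace each temporal constant $c$ by $Z+c$, with $Z$ fresh, and add $z(Z)$ to the body.
Replace each body atom $p(T+k)$ with $k\neq0$ by a fresh atom $p'(T)$.
A chain of $|k|$ rules, each shifting by one time point, makes $p'(t)$ true iff $t+k\geq0$ and $p(t+k)$ is true.
Treat heads symmetrically.
All time terms outside the chains are now variables.
Finally, let $T$ be the variable in the head of a rule, and $T'$ another variable of that rule.
Replace the conjunction $\beta(T')$ of its atoms on $T'$ by a fresh atom $s(T)$, and add
\[\beta(T')\to s(T'),\qquad s(T)\to s(T+1),\qquad s(T+1)\to s(T).\]
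These changes preserve the least model on the previous propositions.
The result has $O(N)$ propositions, and each of its ground rules lies within two consecutive time points.

\emph{The automaton.}
It guesses a set $J$ of facts, slice by slice, and a linear order $<_t$ on each $J_t\cup J_{t+1}$.
It checks the following conditions.
\begin{enumerate}
\item The input facts of $J$ are those in~\eqref{eq:input}, where $I$ is the restriction of $J$. Moreover, $J$ is closed under the rules and $\alpha\notin J$.
\item The orders $<_t$ and $<_{t+1}$ agree on $J_{t+1}$. Each non-input fact of $J$ is \emph{justified}: it is the head of a ground rule that lies in some $J_t\cup J_{t+1}$ and whose body facts precede it in $<_t$.
\item The following pointer is reset infinitely often. Initially $x_0=\max J_0$. If $J_{t+1}$ has an element below $x_t$, then $x_{t+1}$ is the greatest such element. Otherwise the pointer is \emph{reset} to $x_{t+1}=\max J_{t+1}$.
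\end{enumerate}
The pointer is defined because $J_t$ contains $p(t)$ or $\bar p(t)$ for each original $p$.
A state stores the ordered set $J_t$, its already justified members, the pointer, and two bits recording a reset and whether $t=0$.
There are $2^{O(N\log N)}$ states.

Suppose that some stable model omits $\alpha$, and let $J$ be the corresponding least model.
Order $J$ by the stage at which facts are derived, breaking ties by a fixed enumeration.
This well-order satisfies conditions 1 and~2.
It satisfies condition~3 because the pointer strictly decreases between resets.

Conversely, take an accepting run.
Two finite linear orders that agree on their intersection have a common linear extension.
Applying this for $t=0,1,\dots$ gives a linear order $<$ on $J$ that extends every $<_t$.
Suppose that some fact of $J$, with timestamp $t_0$, is not derivable from the input facts.
Its justification contains a smaller fact that is not derivable either.
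Repeating this yields an infinite descending sequence in which consecutive timestamps differ by at most one.
Slices are finite, so for each $t\geq t_0$ the sequence has a last term $b_t$ with timestamp $t$, and $b_{t+1}$ comes after $b_t$.
Hence $b_{t+1}<b_t$.
At a reset after $t_0$ we have $x_t\geq b_t$.
But $x_t\geq b_t>b_{t+1}$ implies that the next move is not a reset and that $x_{t+1}\geq b_{t+1}$.
By induction there are no further resets, a contradiction.
So $J$ is the least model over its input facts, and $I$ is a stable model omitting $\alpha$.

Without negation, the least model omits $\alpha$ iff some model does.
Condition~1 then suffices, and no orders are stored.
\end{proof}

We now run $\mathcal B$ on partially specified words.
A \emph{symbol} is a mark, an EDB proposition or a negated EDB proposition; the last two kinds are again called literals.
A \emph{pattern} is a set of symbols with no complementary literals and at most one mark.
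The letter $(S,\mu)$ \emph{matches} the pattern $\pi$ if $S$ satisfies the literals of $\pi$ and $\mu$ is the set of marks in $\pi$.
For a set $X$ of states, $\post_\pi(X)$ and $\pre_\pi(X)$ are the sets of successors and predecessors of $X$ under letters matching $\pi$.

A \emph{scenario} $K$ is a finite set of timestamped symbols, with at most one mark in total, such that the set $K_t$ of symbols at each time $t$ is a pattern.
A scenario with mark $?p$ at time $t$ is \emph{forcing} if its literals force $p(t)$.
We identify a triple $\tuple{\theta,H,E}$ with the scenario consisting of $E$, $H$ and the mark of $P\theta$.

Let $X_0$ be the set of initial states of $\mathcal B$.
Put $L_0(K)=X_0$ and $L_{t+1}(K)=\post_{K_t}(L_t(K))$.
Let $R_t(K)$ be the set of states from which $\mathcal B$ accepts some word matching $K_tK_{t+1}\cdots$.
Then $R_t(K)=\pre_{K_t}(R_{t+1}(K))$.
Beyond the last timestamp of $K$, $R_t(K)$ is the set $R_\infty$ of states from which some word without marks is accepted.

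\begin{definition}
A pattern $\pi$ is \emph{tight} between sets of states $X$ and $Y$ if $\post_{\pi\setminus\{\ell\}}(X)\cap Y\neq\emptyset$ for every literal $\ell\in\pi$.
\end{definition}

\begin{lemma}
\label{lem:cut}
Let $K$ be a scenario with a mark, and let $t\in\mathbb N$.
Then $K$ is forcing iff $L_t(K)\cap R_t(K)=\emptyset$.
Moreover, $K_t$ is tight between $L_t(K)$ and $R_{t+1}(K)$ iff removing any one literal with timestamp $t$ from $K$ gives a scenario that is not forcing.
\end{lemma}
\begin{proof}
Let $\alpha$ be the marked fact.
The words matching $K$ are the words $w(D',\alpha)$ such that $D'$ satisfies the literals of $K$.
By Lemma~\ref{lem:automaton}, $K$ is forcing iff none of them is accepted.
Letters at different positions can be chosen independently, so one of them is accepted iff $L_t(K)$ meets $R_t(K)$.
Removing a literal at time $t$ changes neither $L_t$ nor $R_{t+1}$, so the second claim is the first one applied at $t+1$.
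\end{proof}

\section{Incremental computation of supported answers}
\label{sec:algorithm}

We cut each answer between times $\tau$ and $\tau+1$.
The left parts depend on the stream, and are maintained online.
The right parts depend on it only through finitely many sets of states, and are prepared offline.

\subsection{Pre-processing step}

For a set $S$ of EDB propositions, let $\widehat S$ consist of $S$ and the negations of all other EDB propositions.

\begin{definition}
The nodes of the \emph{past graph} are the tuples $(A,L,R,U)$, where $A,L,R$ are sets of states and $U$ is a set of symbols.
The nodes $(X_0,X_0,R,\emptyset)$ are \emph{initial}.
There is an edge labelled $(S,\pi)$ from $(A,L,R,U)$ to $(A',L',R',U')$ if the literals of the pattern $\pi$ belong to $\widehat S$, $\pi$ and $U$ do not both contain a mark, $\pi$ is tight between $L$ and $R'$, and
\[A'=\post_{\pi\cup\widehat S}(A),\qquad L'=\post_\pi(L),\qquad R=\pre_\pi(R'),\qquad U'=U\cup\pi.\]
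\end{definition}

The set $A$ follows the whole history, $L$ follows only the evidence, and $R$ is a guess about the rest of the answer.
Example~\ref{ex:pump} shows why $A$ is needed in addition to $L$.

\begin{definition}
The nodes of the \emph{future graph} are the triples $(\Af,R,U)$, where $\Af$ is a non-empty family of sets of states and $R,U$ are as above.
The nodes $(\Af,R_\infty,\emptyset)$ are \emph{terminal}.
There is an edge labelled by the pattern $\pi$ from $(\Af,R,U)$ to $(\Af',R',U')$ if $U\neq\emptyset$, $\pi$ and $U'$ do not both contain a mark, $\pi$ is tight between $A$ and $R'$ for every $A\in\Af$, and
\[\Af'=\{\post_\pi(A)\mid A\in\Af\},\qquad R=\pre_\pi(R'),\qquad U=\pi\cup U'.\]
\end{definition}

Until Section~\ref{sec:infinite} we build only the nodes in which $\Af$ is a singleton.
No edge leaves this set of nodes.

\begin{definition}
Nodes $v=(A,L,R,U)$ and $w=(\Af,R,U')$ with the same set $R$ are \emph{compatible} if $L\cap R=\emptyset$, $U$ contains a literal, and exactly one of $U$ and $U'$ contains a mark.
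They form an \emph{output pair} if also $\Af=\{A\}$.
\end{definition}

The result $\PQ$ of pre-processing consists of the two graphs, the list of output pairs, and the tables built in Lemma~\ref{lem:paths} below.

\subsection{The online step}

Let $\mathcal X$ and $\mathcal Y$ be families of scenarios such that all timestamps in $\mathcal X$ precede all those in $\mathcal Y$.
Their \emph{product} is $\mathcal X\otimes\mathcal Y=\{K\cup K'\mid K\in\mathcal X,\ K'\in\mathcal Y\}$.
We multiply matrices of families using $\cup$ and $\otimes$.

For nodes $v,v'$ of the past graph, let $M_{a,b}[v,v']$ be the family of scenarios $K$, with timestamps in $[a,b]$, such that some path from $v$ to $v'$ has labels $(D|_a,K_a),\dots,(D|_b,K_b)$.
The matrix of an empty interval is the identity.
The labels of a path determine its components $A,L,U$ from the first node onwards, and its component $R$ from the last node backwards.
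So this path is unique, and
\begin{equation}
\label{eq:mult}
M_{a,c}=M_{a,b}\,M_{b+1,c},\qquad\text{where all unions are disjoint.}
\end{equation}

\begin{definition}
The row vector $\Sc_{-1}$ has entry $\{\emptyset\}$ at initial nodes and the empty family elsewhere.
The \emph{online step} at time $\tau$ computes $\Sc_\tau=\Sc_{\tau-1}\,M_{\tau,\tau}$.
\end{definition}

Initial nodes differ only in their component $R$, so these unions are disjoint too.
For a node $w$ of the future graph, let $\Fc_\tau[w]$ be the family of scenarios spelled by the paths from $w$ to a terminal node, the first label being placed at time $\tau+1$.
This family depends on $\tau$ only through a shift of timestamps.

\subsection{Correctness}

\begin{lemma}
\label{lem:invariant}
Let $K$ be a scenario with timestamps at most $\tau$, and $F$ a scenario with timestamps above $\tau$.
\begin{enumerate}
\item $K\in\Sc_\tau[(A,L,R,U)]$ iff the literals of $K$ belong to $\diag$, $A=L_{\tau+1}(K\cup\diag)$, $L=L_{\tau+1}(K)$, $U=\bigcup_tK_t$, and each $K_t$ with $t\leq\tau$ is tight between $L_t(K)$ and $\pre_{K_{t+1}}\cdots\pre_{K_\tau}(R)$.
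\item $F\in\Fc_\tau[(\Af,R,U)]$ iff $R=R_{\tau+1}(F)$, $U=\bigcup_tF_t$, and each $F_t$ with $t>\tau$ is tight between $\post_{F_{t-1}}\cdots\post_{F_{\tau+1}}(A)$ and $R_{t+1}(F)$ for all $A\in\Af$.
In that case exactly one path from $(\Af,R,U)$ to a terminal node spells $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, the equations on edges force the node that precedes label $t$ to be
\[\Bigl(L_t(K\cup\diag),\ L_t(K),\ \pre_{K_t}\cdots\pre_{K_\tau}(R),\ \textstyle\bigcup_{i<t}K_i\Bigr).\]
The stated conditions say that these nodes are joined by edges and that the last one is $(A,L,R,U)$.

For the second, no edge leaves a node whose last component is empty.
So a path to a terminal node either is empty or ends in a non-empty label, and $F$ determines its length.
The node that precedes the label for time $t$ must be
\[\Bigl(\{\post_{F_{t-1}}\cdots\post_{F_{\tau+1}}(A)\mid A\in\Af\},\ R_t(F),\ \textstyle\bigcup_{i\geq t}F_i\Bigr).\]
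The stated conditions say that these nodes are joined by edges and that the first one is $(\Af,R,U)$.
Beyond the end of the path, tightness is vacuous.
\end{proof}

\begin{theorem}[Soundness and completeness]
\label{thm:exact}
For every query $Q$ over a finite domain, every stream $D$ and every $\tau$,
\[\dsans=\bigcup_{(v,w)\text{ an output pair}}\Sc_\tau[v]\otimes\Fc_\tau[w],\]
and this union is disjoint.
\end{theorem}
\begin{proof}
A member of either side is a marked scenario $K$ whose literals up to time $\tau$ form a set $E\subseteq\diag$.
Take any such $K$, let $H$ be the set of its later literals, and put $G=K\cup\diag$.
Since forcing is preserved under adding literals, minimality can be tested by removing one literal at a time.
So $K$ is a supported answer iff
\begin{itemize}
\item[(i)] $K$ is forcing and $E\neq\emptyset$;
\item[(ii)] $K\setminus\{\ell\}$ is not forcing for any $\ell\in E$;
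\item[(iii)] $G\setminus\{\ell\}$ is not forcing for any $\ell\in H$.
\end{itemize}
Split $K$ into its part $K'$ up to $\tau$ and its part $F$ after $\tau$.
For $t>\tau$ we have $R_t(K)=R_t(G)=R_t(F)$.
By Lemma~\ref{lem:invariant}, the only pair whose product can contain $K$ is $v=(A,L,R,U)$ and $w=(\{A\},R,U')$, where
\[A=L_{\tau+1}(G),\qquad L=L_{\tau+1}(K),\qquad R=R_{\tau+1}(K),\]
and $U,U'$ are the sets of symbols of $K'$ and $F$.
This proves disjointness.

Now apply Lemma~\ref{lem:cut}.
Condition~(i) holds iff $(v,w)$ is an output pair.
Condition~(ii) holds iff $K_t$ is tight between $L_t(K)$ and $R_{t+1}(K)$ for all $t\leq\tau$, that is, iff $K'\in\Sc_\tau[v]$.
Condition~(iii) holds iff $F_t$ is tight between $L_t(G)$ and $R_{t+1}(G)$ for all $t>\tau$, that is, iff $F\in\Fc_\tau[w]$.
\end{proof}

\subsection{Complexity}

The families $\Sc_\tau[v]$ may be exponential in $\tau$, and the families $\Fc_\tau[w]$ may be infinite.
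For the former we use a version of the enumerable compact sets of Mu\~noz and Riveros~\cite{MR22}, and for the latter Eppstein's description of paths by their deviations from shortest paths~\cite{Epp98}.
We prove what we need of both.

\begin{lemma}
\label{lem:compact}
Families built from empty families and explicit singletons by disjoint unions and products have a representation in which each operation takes constant time and leaves its arguments intact.
Emptiness can be tested in constant time, and members can be enumerated with linear delay.
\end{lemma}
\begin{proof}
One bit records whether $\emptyset$ is a member.
The non-empty members, if there are any, form a \emph{bag} $(x,B)$, where $x$ is an item and $B$ is a possibly empty binary tree with an item at every node.
An \emph{item} is either an explicit non-empty scenario or a pair of bags, which stands for their product.
A bag stands for the union of its items.

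The union of $(x,B)$ and $(y,B')$ is $(x,B'')$, where $B''$ has $y$ at its root and subtrees $B,B'$.
For a product, form the pair of the two bags if both exist, and add each bag by union if the other factor contains $\emptyset$.
Both operations create a bounded number of cells.

A preorder traversal with a stack of non-empty subtrees visits the items of a bag in constant time each.
A member $K$ is described by a tree of such traversals, with two children wherever the current item is a pair.
The leaves hold disjoint non-empty parts of $K$, so this tree has fewer than $2|K|$ nodes.
To advance at a pair, advance the second child.
If that is exhausted, advance the first child and restart the second.
If both are exhausted, or the item is explicit, move to the next item.
This inspects only nodes of the old tree and creates only nodes of the new one.
\end{proof}

\begin{lemma}
\label{lem:paths}
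After pre-processing polynomial in the future graph, each family $\Fc_\tau[w]$ can be enumerated so that producing a member $F$ takes time $O(1+|F|)$.
Exhaustion is detected in constant time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:invariant} it suffices to enumerate paths.
Delete the nodes that cannot reach a terminal node; their families are empty.
At each remaining non-terminal node choose a \emph{default} edge that begins a shortest path to a terminal node.
A \emph{detour} from $u$ follows zero or more default edges and then one other edge.
Default paths are simple, so $u$ has at most as many detours as the graph has edges.
Number them.
For every detour and default path, tabulate its length, its last node and its symbols with their offsets.

A path to a terminal node factors uniquely into a sequence of detours followed by a default path, and every sequence of consecutive detours gives such a path.
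Represent a non-empty sequence by a record $(\Lambda,t,u,j)$.
Its last detour is the $j$th from $u$ and starts at time $t$, and $\Lambda$ is a linked list of the symbols spelled before $t$.

First output the default path from $w$, and put $(\emptyset,\tau+1,w,1)$ in a first-in first-out queue if $w$ has a detour.
To process a record, prepend the symbols of its last detour to $\Lambda$, obtaining $\Lambda'$.
Let $u'$ and $t'$ be the node and time reached.
Output $\Lambda'$ together with the default path from $u'$, and enqueue $(\Lambda',t',u',1)$ and $(\Lambda,t,u,j+1)$ whenever those detours exist.
This takes time $O(1+|F|)$.
Each non-empty sequence has exactly one predecessor, obtained by decreasing its last index, or dropping it if it equals $1$.
So it is processed exactly once, after finitely many steps.
The family is exhausted when the queue is empty.
\end{proof}

\begin{theorem}[Complexity]
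\label{thm:complexity}
Let $Q$ be any query over a finite domain.
Then $\PQ$ can be computed in time $2^{2^{O(N\log N)}}$, and in time $2^{2^{O(N)}}$ if $Q$ is negation-free.
The online step at time $\tau$ takes time linear in the sizes of $\PQ$ and $D|_\tau$.
After it, $\dsans$ can be enumerated with linear delay.
\end{theorem}
\begin{proof}
If $\mathcal B$ has $m$ states, both graphs have size $2^{O(m+N)}$.
The set $R_\infty$ is found by searching $\mathcal B$ for reachable accepting cycles along letters without marks.
The graphs, output pairs and tables can therefore be computed in time $2^{O(m+N)}$, and Lemma~\ref{lem:automaton} bounds $m$.

Store the entries of $\Sc_\tau$ as in Lemma~\ref{lem:compact}.
The online step reads the slice, and performs one product and one union for each edge whose label agrees with it.
It then collects, in a circular list, the output pairs whose two families are non-empty.

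To enumerate, give these pairs turns in rotation.
In its turn, $(v,w)$ produces the next $F\in\Fc_\tau[w]$ and prints $K\cup F$ for every $K$ in the finite family $\Sc_\tau[v]$.
It leaves the list as soon as $\Fc_\tau[w]$ is exhausted.
Every turn is finite and prints something.
By Theorem~\ref{thm:exact} every supported answer appears exactly once, and by Lemmas~\ref{lem:compact} and~\ref{lem:paths} the delay is linear.
\end{proof}

Stored families are never overwritten, so an enumeration can continue while later slices arrive.
The memory used by the online steps grows at most linearly with $\tau$.
Some growth is unavoidable: for the rule $\m R(T)\to\m P(0)$, the supported answers reveal the entire history.

\section{A matching lower bound}
\label{sec:lower}

The Exponential Time Hypothesis (ETH) implies that 3-colourability of graphs with $n$ vertices cannot be decided in time $2^{o(n)}$~\cite{IPZ01}.

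\begin{theorem}[Optimality]
\label{thm:lower}
Assume ETH.
No algorithm decides whether $\dsans\neq\emptyset$, given $Q$, $\tau$ and $D_\tau$, in time $2^{2^{o(N\log N)}}(\tau+2)^{O(1)}$.
For stratified programs, none does so in time $2^{2^{o(N)}}(\tau+2)^{O(1)}$.
Both claims hold for queries without object arguments.
\end{theorem}

Theorem~\ref{thm:complexity} decides this problem in time $2^{2^{O(N\log N)}}(\tau+2)$.
So its dependence on $N$ cannot be reduced, even by an offline algorithm.

\begin{proof}
Take a graph with vertices $1,\dots,n$.
The history will hold a table of forbidden pairs, the hypotheses will spell a colouring, and a program of size $O(k)$ will compare the two.

\emph{Codes.}
We use words of length $k$ over an alphabet $\Gamma$.
For the first claim $\Gamma=\{1,\dots,k\}$, and for the second $\Gamma=\{1,2\}$.
Assign distinct words, called \emph{codes}, to the symbols $\m{start}$, $\m{end}$ and $(i,c)$, for $1\leq i\leq n$ and $1\leq c\leq3$.
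The code of $\m{end}$, and no other, begins with $1$.
For the first claim we also require all codes to be permutations of $\Gamma$.
Take the least $k$ for which this is possible.
Then $k\log k=O(\log n)$ in the first case, $k=O(\log n)$ in the second, and $|\Gamma|^k=n^{O(1)}$ in both.
We identify symbols with their codes.

\emph{The history.}
A \emph{block} consists of $b=k+1$ consecutive time points.
It \emph{contains} $u\in\Gamma^k$ if the EDB predicate $\m A_{u_i}$ holds at its $i$th point for all $i\leq k$.
It \emph{spells} $u$ if it has no other $\m A$-facts.

The \emph{near entries} are all pairs in $\Gamma^k\times\Gamma^k$ other than those of the forms $(\m{start},(1,c))$, $((i,c),(i+1,c'))$ and $((n,c),\m{end})$.
The \emph{far entries} are the pairs $((i,c),(j,c))$ such that $\{i,j\}$ is an edge.
Starting at time $0$, the history spells all entries, in two blocks each.
The first point of an entry carries the fact $\m{More}$, and also $\m{Far}$ if the entry is far.
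One last block spells $\m{start}$ and ends at time $\tau=n^{O(1)}$.

\emph{The program.}
A chain of $O(k)$ positive rules defines $\m{Full}(t)$ to hold iff each of $t,\dots,t+k-1$ carries some $\m A_j$.
The query atom is $\m P(0)$, and the main rules are
\begin{align*}
&\to\m{Tab}(0)&
\m{Tab}(T)\wedge\neg\m{More}(T)&\to\m W(T)\\
\m{Tab}(T)\wedge\m{More}(T)&\to\m{Entry}(T)&
\m W(T)\wedge\m{Full}(T)\wedge\neg\m A_1(T)&\to\m W(T+b)\\
\m{Entry}(T)&\to\m{Tab}(T+2b)&
\m W(T)\wedge\m{Full}(T)\wedge\m A_1(T)&\to\m{Done}(0)
\end{align*}
together with the following ones, in which $X,Y,Z$ are temporal variables.
\begin{align*}
\m{Entry}(X)\wedge\m W(Y)\wedge\m W(Y+b)\wedge\Phi(X,Y,Y+b)&\to\m{Bad}(0)\\
\m{Entry}(X)\wedge\m{Far}(X)\wedge\m W(Y)\wedge\m W(Z)\wedge\Phi(X,Y,Z)&\to\m{Bad}(0)\\
\m{More}(0)\wedge\m{Done}(0)\wedge\neg\m{Bad}(0)&\to\m P(0)
\end{align*}
Here $\Phi$ is a conjunction of atoms defined by auxiliary rules of size $O(k)$.
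These will ensure that the program has a stable model over every stream, and that the following hold.
\begin{itemize}
\item[(a)] If the blocks at $x$ and $x+b$ spell $u$ and $v$, those at $y$ and $z$ spell codes $u'$ and $v'$, and $\Phi(x,y,z)$ holds in a stable model, then $u=u'$ and $v=v'$.
\item[(b)] Let a stream satisfy a finite set $K$ of literals. Suppose that its blocks at $x$ and $y$ contain a common word, and so do those at $x+b$ and $z$. Then some stream that satisfies $K$ and has the same $\m A$-, $\m{More}$- and $\m{Far}$-facts has a stable model in which $\Phi(x,y,z)$ holds.
\end{itemize}

\emph{Correctness, given (a) and (b).}
Let $c_1,\dots,c_n$ be a proper colouring.
Let $H_0$ completely describe the $n+1$ blocks after $\tau$, making them spell $(1,c_1),\dots,(n,c_n),\m{end}$.
In any stream satisfying $\diag\cup H_0$, $\m{Entry}$ holds exactly at the entries, $\m W$ holds exactly at the blocks from $\m{start}$ to $\m{end}$, and $\m{Done}(0)$ holds.
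No two consecutive codes in this sequence form a near entry, and no two of its codes form a far entry.
By~(a), no stable model contains $\m{Bad}(0)$, so $\diag\cup H_0$ forces $\m P(0)$.
The set $H_0$ does not, as it allows $\m{More}(0)$ to be false.
By Lemma~\ref{lem:exists} there is a supported answer.

Conversely, let $H$ be the hypotheses of a supported answer, and take a stream satisfying $K=\diag\cup H$.
It has a stable model, which contains $\m P(0)$ and hence $\m{Done}(0)$.
So $\m W$ holds at consecutive blocks containing words $u^0=\m{start},u^1,\dots,u^r$, where $u^r$ begins with $1$.
If some $(u^i,u^{i+1})$ were a near entry, or some $(u^i,u^j)$ a far entry, (b) would give a stream satisfying $K$ with a stable model that contains $\m{Bad}(0)$.
This model would omit $\m P(0)$, although $K$ forces it.
The absence of near entries implies that the sequence is $\m{start},(1,c_1),\dots,(n,c_n),\m{end}$.
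The absence of far entries implies that this colouring is proper.

\emph{The test $\Phi$ for the first claim.}
For $r=1,2,3$ include the rules
\begin{align*}
&\to\m{Tok}_r(0)&\m{Tok}_r(T)\wedge\neg\m S_r(T)&\to\m{Go}_r(T)\\
\m{Go}_r(T)&\to\m{Tok}_r(T+1)&\m{Tok}_r(T)\wedge\neg\m{Go}_r(T)&\to\m S_r(T).
\end{align*}
In their stable models each $\m S_r$ holds at no more than one time point, and every choice of three points occurs.
The rest of the program is stratified on top of these rules, so each choice extends to exactly one stable model~\cite{LT94}.
The blocks selected by two such predicates $\m S,\m S'$ are compared by the following rules, for all $j\in\Gamma$.
\begin{align*}
\m S(T)&\to\m L(T)&\m S'(T)&\to\m L'(T)\\
\m L(T)\wedge\m A_j(T)&\to\m U_j(0)&\m L'(T)\wedge\m A_j(T)&\to\m U'_j(0)\\
\m L(T)\wedge\m A_j(T)\wedge\m U'_j(0)&\to\m L(T+1)&\m L'(T)\wedge\m A_j(T)\wedge\m U_j(0)&\to\m L'(T+1)
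\end{align*}
\[\m S(T)\wedge\m L(T+k)\wedge\m S'(T')\wedge\m L'(T'+k)\to\m{Eq}(0)\]
Each of $\m L,\m L'$ announces the letter it reads, and moves on once the other has announced that letter.
If the blocks contain a common word, induction on the position shows that both advance $k$ times, so $\m{Eq}(0)$ holds.

Now suppose that the blocks spell $u$ and a permutation $u'$, and that $\m{Eq}(0)$ holds.
Neither $\m L$ nor $\m L'$ leaves its block, since the last point carries no letter.
As $\m L'$ advances $k$ times, all $\m U_j(0)$ hold, so $u$ is a permutation too.
If $u$ and $u'$ first differed at position $i$, then $u_i\notin\{u'_1,\dots,u'_i\}$ and $u'_i\notin\{u_1,\dots,u_i\}$.
Neither predicate could then be the first to move past position $i$.
Hence $u=u'$.

Add $\m S_1(T)\to\m S_4(T+b)$, and take two disjoint copies of the comparison rules, for $(\m S_1,\m S_2)$ and for $(\m S_4,\m S_3)$.
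Then
\[\Phi(X,Y,Z)=\m S_1(X)\wedge\m S_2(Y)\wedge\m S_3(Z)\wedge\m{Eq}_1(0)\wedge\m{Eq}_2(0)\]
satisfies~(a), and it satisfies~(b) without changing the stream.

\emph{The test $\Phi$ for the second claim.}
Take new EDB predicates $\m{Ask},\m B_1,\dots,\m B_{2k}$.
For $1\leq i\leq2k$ and $j\in\{1,2\}$ include
\begin{align*}
\m{Ask}(T+1)&\to\m{Later}(T)&\m{Ask}(T)\wedge\neg\m{Later}(T)\wedge\m B_i(T)&\to\m C_{i,1}(0)\\
\m{Later}(T+1)&\to\m{Later}(T)&\m{Ask}(T)\wedge\neg\m{Later}(T)\wedge\neg\m B_i(T)&\to\m C_{i,2}(0)
\end{align*}
and $\m C_{i,j}(0)\wedge\m A_j(T)\wedge\m M_{i+1}(T+1)\to\m M_i(T)$, omitting the third conjunct when $i\in\{k,2k\}$.
The whole program is stratified.
If there is no last $\m{Ask}$, no $\m M_i$ holds anywhere.
Otherwise the last $\m{Ask}$ specifies two words of length $k$, and $\m M_1$ and $\m M_{k+1}$ hold exactly at the blocks that contain the first and the second, respectively.
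So
\[\Phi(X,Y,Z)=\m M_1(X)\wedge\m M_1(Y)\wedge\m M_{k+1}(X+b)\wedge\m M_{k+1}(Z)\]
satisfies~(a).
For~(b), specify the two common words by an $\m{Ask}$ beyond all timestamps of $K$, and delete every later $\m{Ask}$.

In both cases $N=\Theta(k)$, and the instance is built in time $n^{O(1)}$.
Either of the excluded algorithms would decide 3-colourability in time $2^{n^{o(1)}}$, contradicting ETH.
\end{proof}

\section{Adding infinitely many objects}
\label{sec:infinite}

In this section the domain is infinite.
Programs are negation-free and \emph{safe}: each object variable in a head occurs in the body.
Some further restriction is necessary.

\begin{proposition}
\label{prop:undec}
Over an infinite domain it is undecidable whether $\mathcal E(Q,D,0)\neq\emptyset$, even for connected negation-free queries.
\end{proposition}
\begin{proof}
Containment of Datalog queries is undecidable~\cite{Shm93}.
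We may assume that the two queries have disjoint intensional predicates and Boolean goals $\m G_1,\m G_2$, by marking the output tuple with a fresh EDB predicate.
Give all their atoms the temporal argument $T$, and add $\m B(T)\wedge\m G_1(T+1)\to\m P(T)$ and $\m G_2(T+1)\to\m P(T)$, with $\m B$ and $\m P$ fresh.
Let $D_0=\{\m B(0)\}$.
By Lemma~\ref{lem:exists}, $\m P(0)$ has a supported answer iff some finite database satisfies $\m G_1$ but not $\m G_2$.
\end{proof}

\begin{definition}
Let $C$ be the set of objects occurring in $Q$.
A \emph{support} is a minimal set of EDB facts that, together with $\Pi$, entails a given instance of $P$.
The query has \emph{width} at most $c$ if every support mentions at most $c$ objects outside $C$.
\end{definition}

A terminating unfolding in the sense of~\cite{CGN24} yields finitely many sets of atoms of which all supports are instances, and so it yields a bound on the width.
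In particular, we can compute such a bound for every nonrecursive query, connected or not.
But finite width does not bound the number of facts in a support.
If every object variable in the body of a rule also occurs in its head, the width is at most the number of object arguments of $P$, whatever the recursion.
The query of Example~\ref{ex:pump} has width $1$.

Fix a bound $c\geq1$ on the width.
In a supported answer $E\cup H$ is a support, and by safety it mentions all objects of $P\theta$ outside $C$.
So the answer mentions at most $c$ objects outside $C$.
Reserve $2c$ \emph{placeholders}: objects outside $C$ that the stream never uses.
Let $\Delta_\tau$ consist of the placeholders and the objects of $D_\tau$ outside $C$.
It suffices to list the supported answers over $C\cup\Delta_\tau$.
By symmetry, the others are obtained from them by injectively renaming placeholders to unseen objects.

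\begin{theorem}[Infinite domains]
\label{thm:infinite}
There are a computable function $f$ and an algorithm with the following behaviour, given a safe negation-free query $Q$ and a bound $c\geq1$ on its width.
Pre-processing takes time $f(Q,c)$.
With $n=|\Delta_\tau|$ and $s$ the size of $D|_\tau$, the step at time $\tau$ takes time
\[f(Q,c)\,n^{2c}\,\bigl(s+\log(\tau+2)\bigr).\]
After it, the members of $\dsans$ with objects in $C\cup\Delta_\tau$ can be enumerated with a delay that is linear up to an additive term $f(Q,c)\,n^{2c}\log^2(\tau+2)$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $Q$ and $c$, except in the linear part of the delay.
Pre-process $Q$ over the finite domain consisting of $C$ and $2c$ new objects $1,\dots,2c$.
This time, build the future graph for all families $\Af$.

A \emph{view} is an injection $e\colon\{1,\dots,2c\}\to\Delta_\tau$.
The stream $D^e$ consists of the facts of $D$ over $C$ and the range of $e$, renamed by $e^{-1}$.
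By safety, derivations use only objects of $C$ and of the facts they start from.
So entailment inside a view is the same over the finite and the infinite domain.

\emph{The online step.}
For each view, store the matrices $M^e_{a,b}$ of $D^e$ for all dyadic intervals $[a,b]\subseteq[0,\tau]$, with entries represented as in Lemma~\ref{lem:compact}.
Arrange them as a list of complete binary trees, one for each digit $1$ in the binary expansion of $\tau+1$.
By~\eqref{eq:mult}, appending a slice takes $O(\log(\tau+2))$ matrix products and overwrites nothing.
The matrix of any subinterval of $[0,\tau]$ can be computed within the same bound.

Suppose that the range of $e$ includes objects first seen at time $\tau$.
Replace them by distinct placeholders outside that range.
The resulting view has the same history before $\tau$, so $e$ can start from a pointer to its trees.
There are at most $n^{2c}$ views, and each scans the slice once.
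This gives the stated time.

\emph{Groups.}
For $g\leq\tau$, \emph{group $g$} consists of the answers over $C\cup\Delta_\tau$ whose mark has timestamp $g$.
Group $\infty$ consists of those whose mark is later than $\tau$.

We can restrict the vector $\Sc^e_\tau$ to the scenarios with a mark in $[a,b]\subseteq[0,\tau]$ in time $O(\log(\tau+2))$.
Compute $\Sc_{-1}M^e_{0,a-1}$ and erase the entries whose component $U$ has a mark.
Multiply by $M^e_{a,b}$, erase the entries whose $U$ has no mark, and multiply by $M^e_{b+1,\tau}$.
Write $\Sc^{e,g}$ for the result when $a=b=g$, and $\Sc^{e,\infty}$ for the unmarked part of $\Sc^e_\tau$.

Some group in $[a,b]$ is non-empty iff some $D^e_\tau$ has a supported answer marked in $[a,b]$.
Indeed, a supported answer over $D_\tau$ remains one in any view that covers its objects, since deleting facts outside $E$ cannot make a hypothesis redundant.
Conversely, the image under $e$ of the hypotheses of a supported answer over $D^e_\tau$ satisfies the condition of Lemma~\ref{lem:exists} for $D_\tau$.
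By Theorem~\ref{thm:exact}, we can therefore test an interval by inspecting the output pairs in every view.
Binary search finds the next non-empty group, or shows that there is none, in time $O(n^{2c}\log^2(\tau+2))$.

\emph{Opening a group $g$.}
We treat separately each set $W\subseteq\Delta_\tau$ of size $j\leq c$, and describe the answers whose objects outside $C$ are exactly $W$.
Fix an order on objects.
A view \emph{starts with} $W$ if $e(1),\dots,e(j)$ list $W$ in order.
Choose one such view $e_W$.

Let $K$ be a marked scenario over $C\cup\{1,\dots,j\}$.
We claim that $e_W(K)$ is a supported answer over $D_\tau$ iff $K$ is a supported answer over $D^e_\tau$ for \emph{every} $e$ that starts with $W$.
The conditions on the evidence are the same in all these histories.
A hypothesis that is redundant in a view is redundant over $D_\tau$, by monotonicity.
Conversely, if $h\in H$ is redundant over $D_\tau$, then $D_\tau\cup(H\setminus\{h\})$ contains a support of the marked fact.
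This support has at most $c$ objects outside $C$.
Some view starting with $W$ covers them, and $h$ is redundant in that view.
This proves the claim.

Now take each node $v=(A,L,R,U)$ with $\Sc^{e_W,g}[v]\neq\emptyset$.
Let $\mu$ be the scenario consisting of the mark of $U$ at time $g$, or $\mu=\emptyset$ if $g=\infty$.
Put
\[A^e=L_{\tau+1}\bigl(\mu\cup\widehat{D}^{\,e}_\tau\bigr),\qquad\Af=\{A^e\mid e\text{ starts with }W\}.\]
The set $A^e$ can be read from $\Sc^{e,g}$.
By Lemma~\ref{lem:invariant}, it is the first component of any node that has a non-empty entry and whose last component is the set of symbols of $\mu$.
Such a node exists because patterns without literals are always tight.

Pair $v$ with every compatible node $w=(\Af,R,U')$ such that the objects outside $C$ in $U\cup U'$ are exactly $1,\dots,j$.
As in the proof of Theorem~\ref{thm:exact}, compatibility and membership in $\Sc^{e_W,g}[v]$ express conditions (i) and~(ii).
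By Lemma~\ref{lem:invariant}, membership in $\Fc_\tau[w]$ expresses condition~(iii) in all views starting with $W$ at once.
A scenario determines $v$, hence $\Af$, and hence $w$.
By the claim, the images under $e_W$ of the products $\Sc^{e_W,g}[v]\otimes\Fc_\tau[w]$, taken over all $W$ and all these pairs, are disjoint and cover exactly group $g$.
Each view starts with at most $c+1$ sets, so opening the group takes time $O(n^{2c}\log(\tau+2))$.

\emph{Enumeration.}
Use the rotation from Theorem~\ref{thm:complexity}, beginning with the non-empty products of group $\infty$.
While an unopened non-empty group remains, open the next one, add its non-empty products to the rotation, and perform one turn.
There are finitely many groups, and afterwards the rotation continues alone.
Between two outputs there is at most one search and at most two openings, which gives the stated delay.
\end{proof}

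\section{Related work and discussion}
\label{sec:rw}

\paragraph{Hypothetical answers}
The notion of supported answer and the division into an offline and an online stage are due to Cruz-Filipe, Gaspar and Nunes~\cite{CGN20,CGN24}, whose algorithm is the closest predecessor of ours.
They also extended their approach to facts that arrive late~\cite{CGN22}, which we do not consider.
Our gains are in the class of queries, in exactness, and in a time per step that does not depend on the number of pending answers.
Our dependence on the query can be much larger than theirs, and we do not claim to be faster on queries with a small unfolding.

\paragraph{Stream reasoning}
Ronca et al.~\cite{Ronca18} study when ordinary answers become definitive and when history can be forgotten.
They derive undecidability results from Datalog containment, and Proposition~\ref{prop:undec} follows their pattern.

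\paragraph{Automata for logic programs}
B\"uchi automata for temporal stable models were given by Cabalar and Demri~\cite{CD11} and by Wa{\l}\k{e}ga et al.~\cite{WTCK23}, who verify minimality of a model by complementation.
Lemma~\ref{lem:automaton} instead certifies that the model is well-supported in the sense of Fages~\cite{Fag94}.
Guessing an order at each cut resembles the $2^{\Theta(n\log n)}$ simulation of two-way alternating automata by Geffert and Okhotin~\cite{GO14}, and the pointer is a form of the breakpoint construction~\cite{MH84}.
Combining a forward and a backward subset computation goes back to Sch\"utzenberger's bimachines~\cite{Sch61}.

\paragraph{Enumeration}
Mu\~noz and Riveros~\cite{MR22} enumerate the outputs of a fixed unambiguous transducer on a stream with constant update time and output-linear delay.
Our maintenance of $\Sc_\tau$ applies their method to the past graph.
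What we add is the reduction of supported answers to graphs of doubly exponential size, the matching lower bound, and the treatment of unbounded futures and unbounded sets of objects.

\paragraph{Explanations and monitors}
Subset-minimal explanations for a given finite word have been studied for finite automata~\cite{CIS26} and for temporal logic on finite traces~\cite{FIR26}.
Supported answers also range over a future that has not been observed, and their two parts are minimal relative to different backgrounds.
A forcing set is a partially specified good prefix in the sense of Kupferman and Vardi~\cite{KV01}.
Doubly exponential automata for such prefixes are familiar from linear temporal logic, where liveness is EXPSPACE-complete~\cite{DMW15}.
Letting a remote part of the word choose the test, as our stratified reduction does, is an idea from that setting.

\section{Conclusions and future work}
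\label{sec:concl}

Over a finite domain, supported answers can be maintained exactly for every Temporal Datalog query with negation, in time per step independent of the history.
Under ETH, the dependence on the query is optimal up to the constant in the top exponent.
Over an infinite domain, the same graphs give an exact algorithm, polynomial in the data, for negation-free queries of finite width.

Three questions remain.
For stratified programs our bounds differ by a factor $\log N$ in the top exponent.
Our lower bounds use negation, so we do not know whether negation-free queries need two exponentials.
Finally, Theorem~\ref{thm:infinite} does not cover negation, where a hypothesis may have to exclude facts about all unseen objects and a richer notion of answer seems necessary.

\end{document}
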